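# Optimal Convergence Rates in Nonparametric Regression with Antipersistent Errors and an Unknown Scale Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of $g^{(\nu)}$ from $Y_i=g(i/n)+\sigma(i/n)\xi_i$. The trend $g$ has $k$ bounded derivatives, and $\xi_i$ is a causal invertible linear process with spectral density of exact order $|\lambda|^{-\alpha}$, $-1<\alpha<0$. The function $\log\sigma$ is unknown and bounded, with a given concave modulus of continuity $\omega$. For Gaussian innovations, and for smooth symmetric innovation laws satisfying a Poincaré inequality, the optimal rate is

$$n^{-\frac{(1-\alpha)(k-\nu)}{2k+1-\alpha}}+\Big(\frac{\kappa_n^2}{n}\Big)^{\frac{k-\nu}{2k+1}},\qquad \kappa_n^2=\sum_{j\ge1}j^{\alpha-1}\min\{\omega(j/n)^2,\,1/j\}.$$

The first term is the rate for a known scale function. Ignorance of the variance can therefore slow down estimation of the mean by a power of $n$. The rate is attained by a local polynomial fit weighted with estimated inverse standard deviations. The best rate of linear estimators is given by the same formula without the truncation at $1/j$, and it can be polynomially slower when $\omega$ depends on $n$.

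*Keywords:* Optimal rate of convergence, antipersistence, heteroscedasticity, nonparametric regression, rough volatility.

## 1 Introduction

Suppose that the $\nu$-th derivative of a trend $g$ is to be estimated at a point from the observations

$$Y_i=g(x_i)+\sigma(x_i)\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1.1}$$

Here $g$ has $k>\nu$ bounded derivatives and the scale function $\sigma$ is bounded away from zero and infinity. The $\xi_i$ form a centred stationary linear process whose spectral density behaves like $|\lambda|^{-\alpha}$ at the origin, with $|\alpha|<1$. Positive, zero and negative values of $\alpha$ correspond to long memory, short memory and antipersistence. For constant $\sigma$ and regular innovations, Feng and Beran (2007) showed that the optimal rate is

$$n^{-r_\nu},\qquad r_\nu=\frac{(1-\alpha)(k-\nu)}{2k+1-\alpha}. \tag{1.2}$$

This extended results of Stone (1980) and Hall and Hart (1990). Schmidt-Hieber (2014) later established asymptotic equivalence results for fractional Gaussian noise. For $\alpha<0$, the rate (1.2) is faster than the rate for independent errors.

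The gain comes from cancellation between neighbouring errors, and a varying scale disturbs this cancellation. This paper asks how much of the gain remains when $\sigma$ is unknown. We show that, as far as rates are concerned, an unknown scale function acts like additional white noise with the variance $\kappa_n^2$ given in the abstract. The lower bound needs innovations with a finite fourth moment and a log-density with bounded second derivative. The matching upper bound needs symmetric innovations with a Poincaré inequality. Both bounds are uniform over all concave moduli of continuity.

There are three consequences.

1. For a fixed Hölder class of scale functions with exponent $\beta$, the rate (1.2) survives if and only if $\beta\ge\beta_*$, where
$$\beta_*=\frac{k|\alpha|}{2k+1+|\alpha|}. \tag{1.3}$$
A known scale function causes no loss, however rough it is.
2. If $\sigma$ is smooth but varies on a time scale much shorter than the sample, every linear estimator can be suboptimal by a power of $n$, even for Gaussian errors.
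3. The threshold (1.3) also applies to the Hurst index when $\log\sigma$ is a fractional Brownian motion independent of the errors.

Feng and Beran motivate antipersistence by financial series. Such series are typically heteroscedastic, and Gatheral, Jaisson and Rosenbaum (2018) report Hurst indices near $0.1$ for log-volatility. Small exponents are therefore of practical interest.

For independent errors with a regular density, a scale function of the above kind affects the constant but not the rate; see Efromovich (2013) and the discussion in Zhao and Yang (2023). The opposite effect, that of a rough mean on variance estimation, was studied by Hall and Carroll (1989) and determined by Wang, Brown, Cai and Levine (2008). Our result is a counterpart of theirs with the two roles exchanged. Heteroscedastic dependent errors are treated by Guo and Koul (2007) and, for random designs, by Kulik and Raimondo (2009) and Caron Parte, Dedecker and Michel (2026). In the last paper antipersistent errors count as short-range dependent, and the bounds for them have the order for independent data. We know of no earlier minimax result for (1.1) with $\alpha<0$ and unknown $\sigma$.

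Section 2 introduces the model and the estimator. The theorems are stated in section 3, and section 4 collects the lemmas on which they rest. All proofs are in the appendix.

## 2 The model and the estimator

### 2.1 The error process

The following condition is assumed throughout.

**(A1)** $\xi_i=\sum_{j\ge0}a_j\varepsilon_{i-j}$, where the $\varepsilon_i$ are iid with mean zero, variance one and a finite fourth moment. We have $a_0\neq0$, and both $(a_j)$ and the coefficients of $\sum_j b_jz^j=1/\sum_j a_jz^j$ are square summable. For some $\alpha\in(-1,0)$ and $c_1,c_2>0$, the spectral density satisfies

$$c_1|\lambda|^{-\alpha}\le f(\lambda)\le c_2|\lambda|^{-\alpha},\qquad |\lambda|\le\pi. \tag{2.1}$$

Causal invertible FARIMA$(p,d,q)$ filters with $d=\alpha/2$ are examples.

### 2.2 The trend and the scale function

Fix integers $0\le\nu<k$ and constants $A,B>0$. Let $\mathcal C^k$ consist of the $k$ times differentiable functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $B$.

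A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ that is not identically zero. It may depend on $n$. It may also jump at zero, so scale functions without any continuity are included. Let $\mathcal S(\omega)$ be the class of positive functions on $[0,1]$ with

$$|\log\sigma(x)|\le A,\qquad |\log\sigma(x)-\log\sigma(y)|\le A\,\omega(|x-y|).$$

Write $\sigma_i=\sigma(x_i)$ and $\omega_t=\omega(t/n)$, and define

$$\kappa_n^2=\sum_{j\ge1}j^{\alpha-1}\min(\omega_j^2,1/j),\qquad \bar\kappa_n^2=\sum_{j\ge1}j^{\alpha-1}\omega_j^2. \tag{2.2}$$

The bandwidth and the rate associated with a number $\kappa\ge0$ are

$$h_n(\kappa)=\max\Big\{n^{-\frac{1-\alpha}{2k+1-\alpha}},\ \Big(\frac{\kappa^2}{n}\Big)^{\frac1{2k+1}}\Big\},\qquad R_n(\kappa)=h_n(\kappa)^{k-\nu}. \tag{2.3}$$

Thus $R_n(\kappa)=n^{-r_\nu}$ exactly when $\kappa\le n^{-\beta_*}$. Finally, let $L_*$ be the largest $L\in\{1,2,4,\dots\}$ with $L\omega_L^2\le1$.

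### 2.3 Weighted local polynomial fitting

Let $K\ge0$ be a kernel of bounded variation that vanishes outside $[-1,1]$ and is bounded away from zero on $[-\frac12,\frac12]$. Given $x_0\in[0,1]$, a bandwidth $h$ and weights $\rho_i>0$, let $\hat P$ minimize

$$\sum_{i=1}^n\{Y_i-P(x_i)\}^2\,K\Big(\frac{x_i-x_0}{h}\Big)\rho_i \tag{2.4}$$

over polynomials $P$ of degree at most $k-1$. Put $\hat g^{(\nu)}(x_0)=\hat P^{(\nu)}(x_0)$. For $\rho_i\equiv1$ this is the ordinary local polynomial estimator, which Beran and Feng (2002) studied for fractional errors.

The *estimated weights* are defined as follows. Let $\ell_n=\min(2L_*,\lfloor nh\rfloor)$. Split $\{1,\dots,n\}$ into consecutive blocks $J$ with lengths between $\ell_n$ and $2\ell_n$, and set

$$S_J(y)=\Big\{\frac1{|J|-1}\sum_{i,\,i+1\in J}(y_{i+1}-y_i)^2\Big\}^{1/2}.$$

Let $\tau^2=E(\xi_1-\xi_0)^2$, and fix constants $0<\tau_-\le\tau e^{-A}$ and $\tau_+\ge\tau e^{A}$. The weights are

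$$\rho_i=\chi(S_J(Y))\quad(i\in J),\qquad \chi(t)=1/\max\{\tau_-,\min(t,\tau_+)\}. \tag{2.5}$$

They estimate a multiple of $1/\sigma_i$, which is the factor that restores the cancellation among the errors. The familiar weights $1/\sigma_i^2$ would leave the errors multiplied by $1/\sigma_i$, and this is as rough as $\sigma_i$.

## 3 Optimal convergence rates

### 3.1 Conditions on the innovations

The lower and upper bounds use different conditions.

**(A2)** $\varepsilon_0$ has a density $e^{-\psi}$ on $\mathbb R$, where $\psi$ has a bounded continuous second derivative.

**(A3)** $\varepsilon_0$ has a symmetric density, and $\operatorname{var}\varphi(\varepsilon_0)\le C_PE\varphi'(\varepsilon_0)^2$ for some $C_P$ and all locally Lipschitz $\varphi$.

**Remark 1.** The normal and logistic laws satisfy both conditions. Every symmetric log-concave density satisfies (A3) (Bobkov, 1999). Standardized $t$ distributions with more than four degrees of freedom are allowed by (A1) and (A2).

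Below, $c$, $C$ and $n_0$ are positive constants that may depend on $k,A,B,K,\tau_\pm$ and the law of $(\xi_i)$. They do not depend on $n$, $\omega$ or $x_0$, and the same holds for the constants implicit in $\asymp$. Unless stated otherwise, suprema are over $g\in\mathcal C^k$ and $\sigma\in\mathcal S(\omega)$.

### 3.2 Lower bounds

We call $R_n$ a *lower bound* if, for $n\ge n_0$, every estimator $\tilde g$ satisfies

$$\sup P\{|\tilde g-g^{(\nu)}(x_0)|\ge cR_n\}\ge\tfrac14 .$$

An estimator $\tilde g$ *achieves* $R_n$ if $\sup E\{\tilde g-g^{(\nu)}(x_0)\}^2\le CR_n^2$ for $n\ge n_0$. A lower bound that is achieved is the *optimal rate*. Estimators may use $\omega$ and the law of $(\xi_i)$.

**Theorem 1.** *Assume (A1) and (A2). For every modulus $\omega$ and every $x_0\in[0,1]$, $R_n(\kappa_n)$ is a lower bound for estimating $g^{(\nu)}(x_0)$ in model (1.1).*

### 3.3 Achievability

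**Theorem 2.** *Assume (A1) and (A3). The estimator (2.4) with the weights (2.5) and $h=h_n(\kappa_n)$ achieves $R_n(\kappa_n)$. Hence, under (A1)–(A3), $R_n(\kappa_n)$ is the optimal rate, and $n^{-r_\nu}$ can be achieved if and only if $\kappa_n=O(n^{-\beta_*})$.*

The next theorem gives two benchmarks. A *linear estimator* has the form $w_0+\sum_i w_iY_i$, with nonrandom coefficients that do not depend on $g$ or $\sigma$.

**Theorem 3.** *Assume (A1).*

*(i) If $\sigma$ is known, the estimator (2.4) with $\rho_i=1/\sigma_i$ and $h=h_n(0)$ achieves $n^{-r_\nu}$, for every $\omega$.*

*(ii) For $n\ge n_0$, the minimax mean squared error among linear estimators is of exact order $R_n(\bar\kappa_n)^2$. It is attained by (2.4) with $\rho_i\equiv1$ and $h=h_n(\bar\kappa_n)$.*

**Remark 2.** The two sums in (2.2) have a simple interpretation. A fluctuation of $\log\sigma$ with size $\omega_j$ and duration $j$ adds low-frequency noise of level $j^{\alpha}\omega_j^2$. Linear estimators suffer all of this noise. However, $j$ observations determine a scale to within $j^{-1/2}$, and only the part of the fluctuation below that accuracy is unavoidable.

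**Remark 3.** The phenomenon is confined to antipersistence. If (2.1) holds with $0\le\alpha<1$, then Lemma 1(i) and inequality (A.4) below show that the ordinary local polynomial estimator achieves (1.2) uniformly over all $\sigma\le e^A$.

### 3.4 Hölder classes and rough volatility

In this subsection constants may also depend on $\beta$ or $H$. Symmetry of the innovations is not needed for the following corollary.

**Corollary 1.** *Assume (A1) and (A2), and let $\omega(t)=\min(1,t^\beta)$ with $0<\beta\le1$. Then the optimal rate is*

$$R_n(n^{-\beta})=\begin{cases}n^{-(1+2\beta)(k-\nu)/(2k+1)},&\beta<\beta_*,\\[2pt] n^{-r_\nu},&\beta\ge\beta_*,\end{cases}$$

*and ordinary local polynomial fitting achieves it.*

As $\beta$ increases from $0$ to $\beta_*$, the exponent moves linearly from that of Stone to that of Feng and Beran.

Next, let the scale function change by an amount of order one within $T$ observations.

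**Corollary 2.** *Let $\omega(t)=\min\{1,(nt/T)^\beta\}$ with $0<\beta\le1$ and $T\ge2$. The quantities in Theorems 1–3 have the following exact orders.*

| | $\kappa_n^2$ | $\bar\kappa_n^2$ |
|---|---|---|
| $2\beta<-\alpha$ | $T^{-2\beta}$ | $T^{-2\beta}$ |
| $2\beta=-\alpha$ | $T^{\alpha}\log T$ | $T^{\alpha}\log T$ |
| $2\beta>-\alpha$ | $T^{-2\beta(1-\alpha)/(1+2\beta)}$ | $T^{\alpha}$ |

**Remark 4.** Take Gaussian errors with $\alpha=-\frac12$, and let $k=2$ and $\nu=0$. Then (1.2) is $n^{-6/11}$ and $\beta_*=2/11$. For $\beta=0.1$ in Corollary 1, no estimator improves on $n^{-12/25}$. For $\beta=1$ and $T=\sqrt n$ in Corollary 2, the estimated weights recover $n^{-6/11}$, whereas no linear estimator improves on $n^{-1/2}$.

The loss in Corollary 1 also occurs for a random scale function with known law.

**Theorem 4.** *Assume (A1) and (A2). Let $\sigma(x)=\exp\{AZ_H(x)\}$, where $Z_H$ is an unobserved fractional Brownian motion with Hurst index $H\in(0,1)$, independent of $(\xi_i)$. Take probabilities and expectations over both processes, and suprema over $g\in\mathcal C^k$ only. Then the optimal rate is $R_n(n^{-H})$.*

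**Remark 5.** Our bandwidths and block lengths depend on $\alpha$ and $\omega$, and adaptation is not considered. Symmetry is used in Theorem 2 to prevent the estimated weights from creating a bias, a device familiar from linear models (Carroll, 1982). We do not know whether $R_n(\kappa_n)$ can be achieved for every modulus when the innovations are skewed.

## 4 Auxiliary results

### 4.1 Notation and weighted sums

Vectors are identified with finitely supported sequences on $\mathbb Z$. Products and quotients of sequences are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. Put $\hat v(\lambda)=\sum_jv_je^{\mathrm ij\lambda}$. Integrals in $\lambda$ are over $[-\pi,\pi]$ unless marked otherwise.

Let $\mathcal V(v)=\int|\hat v|^2f$. For nonrandom $v$ this is the variance of $\sum_iv_i\xi_i$. Let $\Lambda$ be the lower triangular $n\times n$ matrix $(b_{t-i})$, which is the inverse of $(a_{i-t})$. The filter $(b_j)$ has squared gain $1/(2\pi f)$, so (2.1) gives

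$$\mathcal V(v)\le C\|v\|^2,\qquad \|\Lambda v\|^2\le C\int|\hat v|^2|\lambda|^{\alpha}\,d\lambda. \tag{4.1}$$

Write $\partial_t=\partial/\partial\varepsilon_t$ and $\|W\|_*^2=EW^2+\sum_{t=1}^nE(\partial_tW)^2$. For a vector $W$, sum this expression over the components. The finite fourth moment implies that every quadratic form $W=\sum_{s,t}M_{st}\varepsilon_s\varepsilon_t$ satisfies

$$\|W-EW\|_*^2\le C\sum_{s,t}M_{st}^2. \tag{4.2}$$

**Lemma 1.** *Let $v$ be nonrandom with at most $N$ nonzero entries.*

*(i) For $0\le\gamma<1$, $\int|\hat v|^2|\lambda|^{-\gamma}d\lambda\le C_\gamma N^\gamma\|v\|^2$.*

*(ii) Let $\Delta=\sum_i|v_{i+1}-v_i|$. For any random sequence $e=(e_i)_{i\in\mathbb Z}$,*

$$E\mathcal V(ve)\le C\Delta^2N^{1+\alpha}\sup_iEe_i^2+C\sum_iv_i^2\sum_{j\ge1}j^{\alpha-1}E(e_{i+j}-e_i)^2 .$$

### 4.2 A decomposition of the modulus

For a power of two $L$, let $\mathcal L=\{1,2,4,\dots,L\}$. Sums over $\ell$ run over $\mathcal L$. Part (i) of the next lemma uses a decomposition of concave functions that is standard in interpolation theory.

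**Lemma 2.** *(i) For every $L$ there are numbers $p_\ell\ge0$ with $\sum_\ell p_\ell=\omega_L$ such that*

$$\sum_\ell p_\ell\min(1,t/\ell)\le\omega_t\quad(t\ge0),\qquad \sum_\ell\ell^\alpha p_\ell^2\ge c\sum_{j<2L}j^{\alpha-1}\omega_j^2 .$$

*(ii) We have $j\omega_j^2\le64$ for $j\le4L_*$, and $\kappa_n^2\asymp\sum_{j<2L_*}j^{\alpha-1}\omega_j^2\ge cL_*^{\alpha-1}$.*

### 4.3 The distance between two hypotheses

For Theorem 1 we draw $\sigma$ at random. The resulting mixture has no convenient likelihood. We therefore express a shift of the mean as a joint perturbation of the scale function and the innovations, and integrate by parts. This way of bounding a score comes from Malliavin calculus (see Gobet, 2001).

**Lemma 3.** *Assume (A1) and (A2). Let $\Phi$ and $W=(W_1,\dots,W_n)$ be functions of $\varepsilon_1,\dots,\varepsilon_n$ and of further variables independent of these. With the further variables fixed, suppose that each $W_t$ is a polynomial of degree at most two, and that $\Phi$ is smooth with bounded gradient and $|\Phi|\le1$. Then*

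$$\Big|E\sum_tW_t\,\partial_t\Phi\Big|\le C\|W\|_*$$

*whenever the expectation exists.*

The random scale function is built as follows. Fix a power of two $L$ and numbers $q_\ell\ge0$, not all zero, such that

$$L\Big(\sum_\ell q_\ell\Big)^2\le1,\qquad\text{and put}\quad\Theta^2=\sum_\ell\ell^\alpha q_\ell^2. \tag{4.3}$$

For each interval $I=(2r\ell,\,2(r+1)\ell]$ with $\ell\in\mathcal L$ and $r=0,1,\dots$, let $q_I=q_\ell$ and $\phi_I(t)=(1-|t-(2r+1)\ell|/\ell)_+$. Set

$$s(t)=\sum_Iq_Iu_I\phi_I(t),\qquad\sigma_i=e^{s(i)}. \tag{4.4}$$

The $u_I$ are iid and independent of the innovations. Their density $\mu$ is either $\cos^2(\pi u/2)$ on $[-1,1]$ or the standard normal density.

For $v\in\mathbb R^n$, let $P_v$ be the law of $(v_i+\sigma_i\xi_i)_{1\le i\le n}$. Write $d_{TV}$ for the total variation distance.

**Lemma 4.** *Assume (A1) and (A2).*

*(i) If the $\sigma_i>0$ are nonrandom and $v$ has at most $N$ nonzero entries, then $d_{TV}(P_v,P_0)\le CN^{-\alpha/2}\|v/\sigma\|$.*

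*(ii) If the $\sigma_i$ are given by (4.3) and (4.4), then $d_{TV}(P_v,P_0)\le C\|v\|/\Theta$ for all $v\in\mathbb R^n$. The constant does not depend on $L$ or $(q_\ell)$.*

Part (ii) is the main step. Up to a constant, it is the bound that holds for Gaussian white noise of variance $\Theta^2$.

## Appendix: Proofs

**Proof of Lemma 1.** (i) For $|\lambda|\le1/N$ use $|\hat v|^2\le N\|v\|^2$. For the other frequencies use $|\lambda|^{-\gamma}\le N^\gamma$ and Parseval's identity.

(ii) Since $|e^{\mathrm ij\lambda}-1|\ge2j|\lambda|/\pi$ for $j\le\pi/|\lambda|$, we have $\sum_jj^{\alpha-1}|e^{\mathrm ij\lambda}-1|^2\ge c|\lambda|^{-\alpha}$. By (2.1) and Parseval's identity, every finitely supported $y$ therefore satisfies

$$\mathcal V(y)\le C\sum_{j\ge1}j^{\alpha-1}\sum_i(y_{i+j}-y_i)^2 .$$

For $y=ve$ write $y_{i+j}-y_i=e_{i+j}(v_{i+j}-v_i)+v_i(e_{i+j}-e_i)$. The claim follows from

$$\sum_i(v_{i+j}-v_i)^2\le\Delta^2\min(j,2N),\qquad\sum_jj^{\alpha-1}\min(j,2N)\le CN^{1+\alpha}.\qquad\diamond$$

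**Proof of Lemma 2.** (i) Consider the polygon through $(0,0)$ and the points $(\ell,\omega_\ell)$, $\ell\in\mathcal L$, continued as a constant beyond $L$. It is concave and lies below $t\mapsto\omega_t$. It equals $\sum_\ell p_\ell\min(1,t/\ell)$, where $p_\ell/\ell\ge0$ is the drop in its slope at $\ell$. In particular $\sum_\ell p_\ell=\omega_L$, and for $j\in\mathcal L$,

$$j^{\alpha/2}\omega_j=\sum_\ell\ell^{\alpha/2}p_\ell\,(j/\ell)^{\alpha/2}\min(1,j/\ell).$$

This is a convolution in the dyadic index with the sequence $2^{r\alpha/2}\min(1,2^r)$, $r\in\mathbb Z$, which is summable. Young's inequality gives $\sum_\ell\ell^\alpha\omega_\ell^2\le C\sum_\ell\ell^\alpha p_\ell^2$. By concavity $\omega_{2t}\le2\omega_t$, so $\sum_{\ell\le j<2\ell}j^{\alpha-1}\omega_j^2\le4\ell^\alpha\omega_\ell^2$. This proves (i).

(ii) The first claim follows from $\omega_{4L_*}\le4\omega_{L_*}$. It implies that $\min(\omega_j^2,1/j)\asymp\omega_j^2$ for $j<2L_*$. By the maximality of $L_*$ we have $\omega_{L_*}^2\ge\omega_{2L_*}^2/4>1/(8L_*)$. The terms with $L_*\le j<2L_*$ thus contribute at least $cL_*^{\alpha-1}$ to $\kappa_n^2$. Those with $j\ge2L_*$ contribute at most $CL_*^{\alpha-1}$. $\diamond$

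**Proof of Lemma 3.** By conditioning and Jensen's inequality we may ignore the further variables. First let $W$ be any smooth vector field with compact support. The adjoint of $\partial_t$ is $\partial_t^*=\psi'(\varepsilon_t)-\partial_t$. With $\delta W=\sum_t\partial_t^*W_t$ we thus have $E\sum_tW_t\partial_t\Phi=E(\Phi\,\delta W)$. Since $\partial_s\partial_t^*=\partial_t^*\partial_s+1_{\{s=t\}}\psi''(\varepsilon_t)$,

$$E(\delta W)^2=\sum_tE\{\psi''(\varepsilon_t)W_t^2\}+\sum_{s,t}E(\partial_tW_s\,\partial_sW_t)\le C\|W\|_*^2 .$$

This proves the inequality for such fields. For polynomial $W$, multiply by a smooth cutoff function of $(\varepsilon_1,\dots,\varepsilon_n)/R$ and let $R\to\infty$. Both sides of the asserted inequality converge, by dominated convergence and $E\varepsilon_0^4<\infty$. $\diamond$

**Proof of Lemma 4.** Let $\varphi$ be smooth on $\mathbb R^n$ with bounded gradient and $|\varphi|\le1$, and put $\Phi=\varphi(\theta v+\sigma\xi)$. Such functions determine the total variation distance, so it suffices to bound $|E\,\partial\Phi/\partial\theta|$ for $0\le\theta\le1$. Since $\Lambda$ inverts the moving average filter, every vector $V$ satisfies

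$$\sum_iV_i\frac{\partial\Phi}{\partial\xi_i}=\sum_t(\Lambda V)_t\,\partial_t\Phi. \tag{A.1}$$

(i) For $V=v/\sigma$, the left side of (A.1) is $\partial\Phi/\partial\theta$. Apply Lemma 3, (4.1) and Lemma 1(i) with $\gamma=-\alpha$.

(ii) Adding observations cannot decrease the distance. We may therefore pad $v$ with zeros and assume that $2L$ divides $n$. In this proof $J$ denotes the intervals $I$ of the largest length $2L$. Each $I$ lies in exactly one $J$. By (4.3) we have $E\sigma_i^{-2}\le C$ and $L\le\Theta^{-2}$.

*Step 1: the perturbation.* Put $X_I=\sum_i\phi_I(i)\xi_i$. If $I$ has length $2\ell$, then

$$|\hat\phi_I(\lambda)|=\frac{\sin^2(\ell\lambda/2)}{\ell\sin^2(\lambda/2)}.$$

This is at most $\min\{\ell,\pi^2/(\ell\lambda^2)\}$, and at least $c\ell$ for $|\lambda|\le1/\ell$. Hence (2.1) gives

$$EX_I^2\asymp\ell^{1+\alpha},\qquad|E\xi_iX_I|\le\int|\hat\phi_I|f\le C\ell^\alpha. \tag{A.2}$$

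It follows that $D_J:=\sum_{I\subset J}q_I^2EX_I^2\asymp L\Theta^2$. Define $t_J=D_J^{-1}\sum_{i\in J}v_iE\sigma_i^{-1}$. By the Cauchy–Schwarz inequality,

$$L\sum_Jt_J^2\le C\|v\|^2\Theta^{-4}. \tag{A.3}$$

Now set

$$U_I=t_Jq_IX_I\quad(I\subset J),\qquad\eta_i=\sum_Iq_I\phi_I(i)U_I,\qquad V_i=\frac{v_i}{\sigma_i}-\xi_i\eta_i .$$

Then $v_i=\sigma_i\xi_i\eta_i+\sigma_iV_i$, so the chain rule and (A.1) give

$$\frac{\partial\Phi}{\partial\theta}=\sum_IU_I\frac{\partial\Phi}{\partial u_I}+\sum_t(\Lambda V)_t\,\partial_t\Phi .$$

*Step 2: the first sum.* The $U_I$ depend only on the innovations. Integration by parts in $u_I$ shows that the first sum has expectation $-E\{\Phi\sum_IU_I(\mu'/\mu)(u_I)\}$. The variables $(\mu'/\mu)(u_I)$ are iid and centred with finite variance. By (A.3), the square of this expectation is at most

$$C\sum_IEU_I^2=C\sum_Jt_J^2D_J\le C\|v\|^2\Theta^{-2}.$$

*Step 3: the second sum.* By Lemma 3 it remains to show that $\|\Lambda V\|_*^2\le C\|v\|^2\Theta^{-2}$. Write $V=V^{(1)}+V^{(2)}-V^{(3)}$, where

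$$V_i^{(1)}=v_iE\sigma_i^{-1}-E\xi_i\eta_i,\qquad V_i^{(2)}=v_i(\sigma_i^{-1}-E\sigma_i^{-1}),\qquad V_i^{(3)}=\xi_i\eta_i-E\xi_i\eta_i .$$

The first two vectors do not depend on the innovations.

For $i\in J$, (A.2) gives $|E\xi_i\eta_i|\le C|t_J|\Theta^2$. Hence $\|V^{(1)}\|\le C\|v\|$ by (A.3). Moreover $\sum_{i\in J}E\xi_i\eta_i=t_JD_J$, so $V^{(1)}$ sums to zero over every $J$. Its sequence of partial sums $y$ therefore satisfies $\|y\|\le2L\|V^{(1)}\|$ and $|\hat V^{(1)}(\lambda)|\le|\lambda||\hat y(\lambda)|$. Since $\alpha>-1$, (4.1) yields

$$\|\Lambda V^{(1)}\|^2\le C\int|\hat V^{(1)}||\hat y|\le CL\|v\|^2\le C\|v\|^2\Theta^{-2}.$$

The restrictions of $V^{(2)}$ to different $J$ are independent and centred. Thus $E|\hat V^{(2)}(\lambda)|^2\le CL\|v\|^2$ for all $\lambda$. As $|\lambda|^\alpha$ is integrable, (4.1) gives $E\|\Lambda V^{(2)}\|^2\le CL\|v\|^2\le C\|v\|^2\Theta^{-2}$.

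For $V^{(3)}$, note that $q_\ell\ell^{\alpha/2}\le\Theta$. By (A.2) and (4.3), for $i\in J$,

$$(E\eta_i^2)^{1/2}\le C|t_J|\sum_\ell q_\ell^2\ell^{(1+\alpha)/2}\le C|t_J|\,\Theta L^{1/2}\sum_\ell q_\ell\le C|t_J|\Theta .$$

Hence $\sum_iE\eta_i^2\le C\|v\|^2\Theta^{-2}$. Write $\eta_i=\sum_t\eta_{it}\varepsilon_t$. For nonrandom $z$, the sum $\sum_iz_i\xi_i\eta_i$ is a quadratic form in the innovations with coefficients $M_{st}=\sum_ia_{i-s}z_i\eta_{it}$. By (4.1),

$$\sum_sM_{st}^2=\mathcal V\big((z_i\eta_{it})_i\big)\le C\sum_iz_i^2\eta_{it}^2 .$$

Summing over $t$ and using (4.2), we obtain $\|\sum_iz_iV_i^{(3)}\|_*^2\le C\sum_iz_i^2E\eta_i^2$. Apply this with $z$ equal to each row of $\Lambda$ and add the results. This gives

$$\|\Lambda V^{(3)}\|_*^2\le C\sum_jb_j^2\sum_iE\eta_i^2\le C\|v\|^2\Theta^{-2}.\qquad\diamond$$

In the remaining proofs $m=nh$. Since $\kappa_n\le\bar\kappa_n\le C$, all bandwidths used satisfy $h\to0$ and $m\to\infty$, uniformly in $\omega$.

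**Proof of Theorem 1.** We use the two-point argument of Stone (1980) and Feng and Beran (2007). Let $\Psi$ be infinitely differentiable with support in $[-1,1]$ and $\Psi^{(\nu)}(0)=1$. Put $h=h_n(\kappa_n)$, $g_0=0$ and

$$g_1(x)=\epsilon h^k\Psi\{(x-x_0)/h\}.$$

For small $\epsilon>0$ we have $g_1\in\mathcal C^k$. The vector $v=(g_1(x_i))$ has at most $3m$ nonzero entries, and $\|v\|^2\le C\epsilon^2mh^{2k}$.

Suppose first that the maximum in (2.3) is attained by its first term. Then $m^{1-\alpha}h^{2k}=1$. With $\sigma\equiv1$, Lemma 4(i) gives $d_{TV}(P_v,P_0)\le C\epsilon$.

Otherwise $mh^{2k}=\kappa_n^2$. Take $L=L_*$ and $q_\ell=\min(1,A/2)\,p_\ell$, with $p_\ell$ from Lemma 2. Then (4.3) holds and $\Theta\ge c\kappa_n$. Use the cosine density in (4.4). Then $|s|\le A$ and

$$|s(t)-s(t')|\le2\sum_\ell q_\ell\min(1,|t-t'|/\ell)\le A\,\omega_{|t-t'|}.$$

Thus $\sigma(x)=e^{s(nx)}$ always lies in $\mathcal S(\omega)$, and Lemma 4(ii) gives $d_{TV}(P_v,P_0)\le C\epsilon$.

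Fix $\epsilon$ so that the distance is at most $\frac12$ in both cases. The values $g_0^{(\nu)}(x_0)$ and $g_1^{(\nu)}(x_0)$ differ by $\epsilon h^{k-\nu}$. For any estimator, the probabilities under $P_0$ and $P_v$ of an error of at least $\epsilon h^{k-\nu}/2$ therefore add up to at least $\frac12$. One of them is at least $\frac14$, and an average over $\sigma$ does not exceed the supremum over $\mathcal S(\omega)$. $\diamond$

**A bound for the weighted fit.** Suppose that $c\le\rho_i\le C$, where the weights may depend on the data. Put $z_i=(x_i-x_0)/h$ and $\mathbf z_i=(1,z_i,\dots,z_i^{k-1})'$. The $z_i$ fill $[-\frac12,0]$ or $[0,\frac12]$ with mesh $1/m$. For $n\ge n_0$, the smallest eigenvalue of $m^{-1}\sum_iK(z_i)\rho_i\mathbf z_i\mathbf z_i'$ is therefore at least $c$. Subtracting the Taylor polynomial of $g$ in the normal equations of (2.4) gives

$$|\hat g^{(\nu)}(x_0)-g^{(\nu)}(x_0)|\le Ch^{-\nu}\Big(h^k+\sum_{r=0}^{k-1}\Big|\sum_iw_i^{(r)}\rho_i\sigma_i\xi_i\Big|\Big), \tag{A.4}$$

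where $w_i^{(r)}=m^{-1}K(z_i)z_i^r$ for $1\le i\le n$ and $w_i^{(r)}=0$ otherwise.

Each $w=w^{(r)}$ is supported on at most $3m$ consecutive indices, and its maximum modulus and total variation are at most $C/m$. Write $F=\sum_iw_i\rho_i\sigma_i\xi_i$. For $h=h_n(\kappa)$, both $m^{\alpha-1}$ and $\kappa^2/m$ are at most $h^{2k}$. The estimator therefore achieves $R_n(\kappa)$ as soon as

$$EF^2\le C(m^{\alpha-1}+\kappa^2/m). \tag{A.5}$$

**Proof of Theorem 2.** We prove (A.5) with $\kappa=\kappa_n$. Now $J$ denotes the blocks of section 2.3. Lemma 2(ii) gives

$$\omega_{2\ell_n}^2\le C/\ell_n,\qquad\sum_{j\le2\ell_n}j^{\alpha-1}\omega_j^2\le C\kappa_n^2,\qquad\ell_n^{\alpha-1}\le C(\kappa_n^2+m^{\alpha-1}). \tag{A.6}$$

At most $Cm/\ell_n$ blocks meet the support of $w$. Each $S_J$ is a seminorm with $S_J(y)^2\le C\ell_n^{-1}\sum_{i\in J}y_i^2$, and $\chi$ is bounded and Lipschitz.

*Step 1: removing the trend from the weights.* Since $|g'|\le B$, we have $|S_J(Y)-S_J(\sigma\xi)|\le B/n$. Put

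$$F_0=\sum_J\chi(S_J(\sigma\xi))\,F_J,\qquad F_J=\sum_{i\in J}w_i\sigma_i\xi_i .$$

Then $E(F-F_0)^2\le Cn^{-2}\le Cm^{\alpha-1}$.

*Step 2: the Poincaré inequality.* The function $F_0$ is odd in $\xi$, so $EF_0=0$ by symmetry. A Poincaré inequality passes to product measures with the same constant (Ledoux, 2001). Truncating the moving average and passing to the limit, we get

$$\operatorname{var}G(\xi_1,\dots,\xi_n)\le C_PE\mathcal V(\nabla G)$$

for smooth $G$ whose gradient grows at most linearly. The vector $(\xi_1,\dots,\xi_n)$ has a density, so mollification extends this to locally Lipschitz functions with the same growth, such as $F_0$.

Let $e_i=\sigma_i\chi(S_J(\sigma\xi))$ for $i\in J$, and $e_i=1/\tau$ for $i\notin\{1,\dots,n\}$. Almost everywhere,

$$\nabla F_0=we+\sum_JF_J\,\nabla\{\chi(S_J(\sigma\xi))\}.$$

The gradients in the sum have disjoint supports and norms at most $C\ell_n^{-1/2}$. By (4.1),

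$$EF_0^2\le CE\mathcal V(we)+C\ell_n^{-1}\sum_JEF_J^2. \tag{A.7}$$

*Step 3: the second term of (A.7).* Fix $i_0\in J$ and write $\sigma_i=\sigma_{i_0}+(\sigma_i-\sigma_{i_0})$ in $F_J$. Apply Lemma 1(ii) to the first part and (4.1) to the second. With (A.6) this gives

$$EF_J^2\le Cm^{-2}(\ell_n^{1+\alpha}+\ell_n\omega_{2\ell_n}^2)\le Cm^{-2}\ell_n^{1+\alpha}.$$

The second term of (A.7) is therefore at most $C\ell_n^{\alpha-1}/m$.

*Step 4: the first term of (A.7).* The quadratic form $S_J(\xi)^2$ has mean $\tau^2$. The differenced errors have a bounded spectral density and hence square summable autocovariances. By (4.2), $\operatorname{var}\{S_J(\xi)^2\}\le C/\ell_n$, and so $E\{S_J(\xi)-\tau\}^2\le C/\ell_n$.

For $i\in J$ we have $\sigma_i\chi(\sigma_i\tau)=1/\tau$. Consequently

$$|e_i-1/\tau|\le C\big\{S_J\big((\sigma-\sigma_i)\xi\big)+|S_J(\xi)-\tau|\big\},$$

and (A.6) gives $E(e_i-1/\tau)^2\le C/\ell_n$.

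If $i$ and $i+j$ lie in one block, then $j\le2\ell_n$ and $|e_{i+j}-e_i|\le C\omega_j$. Otherwise we use $E(e_{i+j}-e_i)^2\le C/\ell_n$. The second case occurs for at most $Cm\min(1,j/\ell_n)$ indices $i$ in the support of $w$. Lemma 1(ii) now gives

$$E\mathcal V(we)\le Cm^{\alpha-1}+\frac Cm\Big\{\sum_{j\le2\ell_n}j^{\alpha-1}\omega_j^2+\frac1{\ell_n}\sum_{j\ge1}j^{\alpha-1}\min(1,j/\ell_n)\Big\}.$$

The last term in braces is at most $C\ell_n^{\alpha-1}$. Together with (A.6) and the previous steps, this proves (A.5). The remaining assertions follow from Theorem 1 and (2.3). $\diamond$

**Proof of Theorem 3.** (i) Here $F=\sum_iw_i\xi_i$. Lemma 1(ii) with $e\equiv1$ gives (A.5) with $\kappa=0$.

(ii) For the upper bound, apply Lemma 1(ii) with $e_i=\sigma_i$, continued as a constant to the left of $1$ and to the right of $n$. This gives (A.5) with $\kappa=\bar\kappa_n$.

For the lower bound, consider any linear estimator, with coefficient vector $w=(w_1,\dots,w_n)$. Its mean squared error depends only on second moments, so we may take the innovations to be normal. Theorem 1 then gives the lower bound $cn^{-2r_\nu}$. It remains to treat the case in which $h=h_n(\bar\kappa_n)$ satisfies $mh^{2k}=\bar\kappa_n^2$.

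Take any $L$, the numbers $p_\ell$ of Lemma 2, and independent phases $\vartheta_\ell$ uniform on $[0,2\pi]$. With $c_0=\min(\frac12,\frac A4)$, the function

$$\sigma(x)=1+c_0\sum_\ell p_\ell\cos(nx/\ell+\vartheta_\ell)$$

always lies in $\mathcal S(\omega)$. Extend $f$ periodically. When we also average over the phases, $\sigma_i\xi_i$ has the spectral density

$$f(\lambda)+\frac{c_0^2}4\sum_\ell p_\ell^2\{f(\lambda+1/\ell)+f(\lambda-1/\ell)\}\ \ge\ c\sum_\ell\ell^\alpha p_\ell^2 .$$

The inequality holds because one of the points $\lambda\pm1/\ell$ has distance at least $1/\ell$ from $2\pi\mathbb Z$. Using Lemma 2(i) and letting $L\to\infty$, we obtain $\sup_\sigma\mathcal V(w\sigma)\ge c\bar\kappa_n^2\|w\|^2$.

The bias of the estimator does not depend on $\sigma$, and its variance does not depend on $g$. Its maximal risk is therefore at least its maximal risk under iid normal errors with variance $c\bar\kappa_n^2$. In that model, the two hypotheses from the proof of Theorem 1, formed with the present $h$, have distance at most $C\|v\|/\bar\kappa_n\le C\epsilon$. Hence the maximal risk is at least $ch^{2(k-\nu)}$. $\diamond$

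**Proof of Corollary 1.** The term $j=1$ in (2.2) gives $\kappa_n\ge n^{-\beta}$. Let $\beta'=\min(\beta,\beta_*)$. Then $\omega(t)\le t^{\beta'}$ and $2\beta'<-\alpha$, so $\bar\kappa_n\le Cn^{-\beta'}$. Since $R_n(n^{-\beta'})=R_n(n^{-\beta})$, the claim follows from Theorems 1 and 3(ii). $\diamond$

**Proof of Corollary 2.** Here $L_*\asymp T^{2\beta/(1+2\beta)}$. By Lemma 2(ii) and (2.2),

$$\kappa_n^2\asymp T^{-2\beta}\sum_{j<2L_*}j^{\alpha-1+2\beta},\qquad\bar\kappa_n^2\asymp T^{-2\beta}\sum_{j\le T}j^{\alpha-1+2\beta}+T^\alpha .$$

Evaluating the sums gives the table. $\diamond$

**Proof of Theorem 4.** Let $h=h_n(n^{-H})$. We have $E\sigma_i^{\pm2}\le C$ and $E(\sigma_{i+j}-\sigma_i)^2\le C\min(1,j/n)^{2H}$. For $\rho_i\equiv1$, independence gives $EF^2=E\mathcal V(w\sigma)$. Lemma 1(ii) and the calculation for Corollary 1 yield (A.5) with $\kappa=n^{-\min(H,\beta_*)}$. For this $\kappa$ we have $h_n(\kappa)=h$, which proves the upper bound.

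For the lower bound, use the two hypotheses from the proof of Theorem 1 with the present $h$. If $m^{1-\alpha}h^{2k}=1$, condition on $\sigma$. Lemma 4(i) and the convexity of the total variation distance give

$$d_{TV}(P_v,P_0)\le Cm^{-\alpha/2}E\|v/\sigma\|\le C\epsilon .$$

Otherwise $mh^{2k}=n^{-2H}$. By the spectral representation of fractional Brownian motion, every $z\in\mathbb R^n$ satisfies

$$\operatorname{var}\sum_iz_iZ_H(x_i)=c_Hn^{-2H}\int_{\mathbb R}|\hat z(\lambda)-\hat z(0)|^2|\lambda|^{-1-2H}d\lambda\ \ge\ cn^{-2H}\|z\|^2 .$$

The inequality follows by restricting the integral to $[-\pi,\pi]$ and using Parseval's identity. With $q=c'n^{-H}\le1$ for a small constant $c'>0$, we may therefore write, in distribution,

$$\log\sigma_i=\zeta_i+q\,u_i1_{\{i\text{ odd}\}} .$$

Here the $u_i$ are iid standard normal, and $\zeta$ is an independent centred Gaussian vector with $\operatorname{var}\zeta_i\le A^2$.

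Given $\zeta$, the data $e^{-\zeta_i}Y_i$ follow the model of Lemma 4(ii) with $L=1$, $\Theta=q$ and shift $e^{-\zeta}v$. Hence

$$d_{TV}(P_v,P_0)\le Cq^{-1}E\|e^{-\zeta}v\|\le Cn^H\|v\|\le C\epsilon .$$

The argument is completed as in the proof of Theorem 1. $\diamond$
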